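# Statistical Inference for Replication Probabilities in Misspecified Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit with a misspecified working model can settle on different policies in different replications of the same experiment. We ask whether the probabilities of these outcomes can be learned from a single run, which displays only one of them. We show that they can, at the parametric rate and without an outcome model.

Our estimator shuffles the logged data, replays the algorithm, and averages. It is $\sqrt T$-asymptotically normal for smooth policies driven by running averages, provided the mean dynamics between the basins of attraction is Morse–Smale. This class includes ridge-based Boltzmann exploration, with no lower bound on the temperature. The same conclusion holds for the bistable LinUCB example of Guo and Xu. The main step shows that a run is still undecided at time $t$ with probability at most $t^{-1/2-\lambda+o(1)}$, where $\lambda>0$ is the weakest expansion rate at a saddle. If either hyperbolicity or transversality is dropped, the best achievable rate can be slower than any prescribed power of $T$.

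## 1 Introduction

An adaptive experiment produces a learned policy as well as data. Investigators read conclusions from that policy, such as which users should be treated, and they carry it into later deployments. It therefore matters whether a second experiment would have produced the same policy.

Guo and Xu [1] showed that under misspecification it may not. The fitted model determines where each arm is sampled, the samples determine the fit, and this feedback can have several stable states. In their LinUCB example, a histogram of 2,500 simulated replications has two modes. They then give conditions, such as a high Boltzmann temperature, that force a unique limit.

An experimenter whose design does not meet those conditions has one run and cannot draw that histogram. We study the resulting problem: **from a single run of length $T$, estimate the probability that an independent replication, continued indefinitely, reaches a given conclusion.**

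There are reasons to doubt that this is possible. The data contain one draw of the outcome in question. The target depends on infinitely many observations, and infinite runs in arbitrarily close environments have mutually singular laws. A run can also linger near an unstable state for a time with an arbitrarily heavy power-law tail.

We show that the replication probability is nevertheless a regular parameter. A run's destination is determined long before the run arrives there. At time $t$ the remaining noise has size $t^{-1/2}$, so only runs about that close to a basin boundary can still change course. We prove that such runs are rare enough for root-$T$ inference, however weak the instability at the boundary is.

### 1.1 Our Contributions

- **Inference from one run.** We construct an asymptotically linear estimator of the replication probability and show that the target is differentiable in the environment (Theorems 3.1 and 3.2). When the attractors are points, we give an interval that uses all rounds and is valid conditionally on the limit reached by the observed run (Proposition 3.3).
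- **The role of structural stability.** The policy need not have a deterministic limit, and the attractors may be cycles or chaotic sets. We require only that the saddles between them be hyperbolic and meet transversally. Neither requirement can be removed (Theorem 3.4).
- **The speed of decision.** We prove a quantitative bound on how close a stochastic approximation can stay to a basin boundary (Theorem 4.3). It holds in every dimension, allows periodic saddles and orbits joining saddles, and needs no density for the noise. We treat the LinUCB example of [1] separately (Proposition 4.4).

### 1.2 Related work

Replicable bandit algorithms are designed so that repeated runs agree [2, 3]. Inference under unstable policies has been developed for parameters defined by moment conditions on the environment [5, 6]. Our target is instead the law of the algorithm's own limit. Ghosh et al. [4] rerun an algorithm in fitted simulators to judge whether its apparent personalization could be due to chance, as an exploratory analysis.

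Replay by rejection sampling is due to Li et al. [7], with extensions in [8], and reusing the logged data by resampling was proposed in [9]. Praharaj et al. [10] use a fitted simulator for inference on an algorithm's average reward. These works concern reward over a finite horizon. For black-box learning algorithms, assumption-free evaluation requires far more data than the horizon being evaluated [11]. Our horizon is infinite. We know of no earlier root-$T$ estimator of the probabilities of a bandit's possible limits.

Random limits are classical for urn processes [12]. Pemantle [13] proved that unstable equilibria are avoided almost surely, and Benaïm and Hirsch [14] treated Morse–Smale urns. Borkar [15] bounds the probability of lock-in once a run is inside a basin. These results do not give the exponent above $1/2$ that we need.

We borrow three ideas from elsewhere. The volume of uncertain initial conditions near a basin boundary was studied in [16]. The description of transversality through bounded solutions of the adjoint equation comes from [17, 18]. Our averaging argument uses Hoeffding's decomposition [19], in the spirit of infinite-order U-statistics [20].

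**Section layout.** Section 2 defines the problem. Section 3 gives the estimator, its guarantees, and the lower bounds. Section 4 bounds the time a run remains undecided. Proofs are in the appendices. All results are asymptotic, and we report no simulations.

## 2 Problem Setup

The contexts and potential outcomes $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d. with unknown law $P$. Round $t$ produces the record $Z_t=(X_t,A_t,Y_t(A_t))$. The algorithm keeps a running average
$$s_t=\frac1t\sum_{\tau\le t}h(Z_\tau),$$
with $s_0$ fixed. It draws $A_t$ from $\pi_t(\cdot\mid X_t,s_{t-1})$ using independent randomness. The analyst knows $h$ and the maps $\pi_t$. We write $p_t$ for the probability of the realized action.

Let $Q$ be the law of a record when the action is uniform, and write $Qg=\int g\,dQ$. Let $\mathcal C$ be the closed convex hull of the support of $h$ under $Q$. We identify the affine hull of $\mathcal C$ with $\mathbb R^D$, $D\ge1$.

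**Assumption 1 (Smooth design).**

1. The set $\mathcal C$ is bounded, and $\pi_t\ge\pi_{\min}>0$.
2. There is a known policy map $\pi$ such that, on each compact subset of $\operatorname{int}\mathcal C$, the function $s\mapsto\pi(a\mid x,s)$ is Lipschitz and $|\pi_t-\pi|\le C/t$, both uniformly in $(a,x)$.
3. The mean field $m$ defined below is continuously differentiable on $\operatorname{int}\mathcal C$.

For a record $z=(x,a,y)$ put $\pi_s(z)=\pi(a\mid x,s)$. For a law $R$ of records put $R^sg=R(\pi_sg)/R\pi_s$. Thus $Q^s$ is the law of a record collected at state $s$. The mean field is $m(s)=Q^sh$, and on the scale of $\log t$ the state tracks the flow $\Phi$ of
$$\dot s=m(s)-s.\tag{1}$$

### 2.1 Inference Target

A conclusion is an open set $O$ of states, such as the states at which arm 1 is preferred for a given context. Its **replication probability** is
$$\theta=\theta(P)=\mathbb P(s_t\in O\text{ for all large }t).$$

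**Example 1 (Ridge with smooth allocation [1]).** Suppose contexts and rewards are bounded and $\mathbb E[XX^\top]\succ0$. Take $h=(1_{\{A=a\}}XX^\top,\,1_{\{A=a\}}XY)_{a\le K}$, and let the policy be a smooth function of the ridge scores, with a floor. The Gram blocks are positive definite on $\operatorname{int}\mathcal C$, and the ridge penalty contributes $O(1/t)$. Parts 1 and 2 of Assumption 1 therefore hold at every temperature.

Part 3 holds if the floor is imposed by mixing with the uniform policy. It also holds for clipped two-armed Boltzmann exploration when $X$ has a density, since the clipping thresholds are then hit with probability zero.

**Example 2 (Bistable LinUCB [1, Section 3.1]).** The context is uniform on $\{1,-4\}$. Arms 0 and 1 have constant mean rewards $1/2$ and $1/12$, with Gaussian noise. Let $G_{a,t}=1+\sum_{\tau\le t}1_{\{A_\tau=a\}}X_\tau^2$, and let $\hat\beta_{a,t}$ be the ridge slope. The arm maximizing $\hat\beta_{a,t}x+|x|G_{a,t}^{-1/2}$ is played with probability $0.99$. The mass of one mode of the histogram in [1] corresponds to
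$$\theta=\mathbb P(\hat\beta_{0,t}>\hat\beta_{1,t}\text{ for all large }t).$$
This policy is discontinuous and is treated in Section 4.1.

### 2.2 Challenge

The data can be cut into order $T/n$ independent replays of length $n$. The resulting estimate has variance of order $n/T$, while $n$ must diverge to remove the bias. To reach the parametric rate we instead use replays of length nearly $T$, all built from the same records. We must then show that this heavy reuse of data is harmless, and we must assign a destination to replays that have not yet approached an attractor.

## 3 Statistical Inference Guarantees

**The estimator.** It is computed in four steps.

1. *Thin.* Retain round $t$ with probability $\pi_{\min}/p_t$. Call the retained records $W_1,\dots,W_N$ and their empirical law $\widehat Q$.
2. *Shuffle and replay.* Restart the algorithm and present these records in a uniformly random order. At its round $t$ and state $s$, it accepts $(x,a,y)$ with probability $\pi_t(a\mid x,s)$ and otherwise discards it. Stop after $2^k$ acceptances, where $k=k_N$ is the largest integer with $k^32^k\le N$.
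3. *Extrapolate.* From the final state, solve $\dot s=\widehat Q^sh-s$. Score 1 if the solution eventually remains in $O$. Score 0 otherwise, including when the records run out or there is no unique global solution.
4. *Average.* Let $\hat\theta_N$ be the mean score over shuffles and acceptance coins.

Given the past, a round is retained with a record in $dz$ with probability $K\pi_{\min}Q(dz)$. Hence $N\sim\mathrm{Bin}(T,K\pi_{\min})$, and given $N$ the $W_i$ are i.i.d. from $Q$. On such records each presentation is accepted with probability $1/K$, and the accepted records have the law of a fresh run. Step 4 can be done by Monte Carlo; any number of shuffles of larger order than $N$ preserves the limit law.

**Stability of the basin boundary.** An *attractor* is a compact, invariant, asymptotically stable set of (1). A *saddle* is a hyperbolic equilibrium or hyperbolic closed orbit with at least one expanding direction.

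**Assumption 2 (Morse–Smale boundary).** There are finitely many disjoint attractors, and finitely many saddles outside their basins, such that:

1. Every orbit outside the basins converges to a saddle. If it stays in a compact subset of $\operatorname{int}\mathcal C$ for all negative times, it also converges backward to a saddle.
2. The stable and unstable manifolds of the saddles meet transversally.
3. Each attractor lies in $O$ or outside $\overline O$.

Let $\lambda>0$ be the smallest positive real part of an eigenvalue or Floquet exponent at these saddles, with $\lambda=\infty$ if there are none.

**Remark 1.** Parts 1 and 2 hold for every Morse–Smale flow, and part 2 is automatic if no orbit joins saddles.

For a concrete family, take two-armed Boltzmann exploration with a mixed floor and a scalar context with a symmetric law. Both Gram entries then relax to $\mathbb EX^2/2$, and (1) reduces to a scalar equation $\dot\delta=b(\delta)-\delta$ for the difference of slopes. Parts 1 and 2 hold whenever $b'\ne1$ at the equilibria. Adding $cx$ to one arm's reward shifts $b$ by $\pm c$, so by Sard's theorem this is true for almost every $c$.

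For instance, let $X=\pm1$, let both mean rewards equal 1, and let the temperature be $\gamma$. Then $b(\delta)=2(1-2\pi_{\min})\tanh(\delta/2\gamma)$. For $\gamma<1-2\pi_{\min}$ there are two attractors, and $\lambda=(1-2\pi_{\min})/\gamma-1$ can be arbitrarily small.

**Main results.**

**Theorem 3.1.** *Under Assumptions 1 and 2, $s_t$ converges almost surely to one of the attractors. There is $\psi\in L^2(Q)$ with $Q\psi=0$ such that, for every $0<\mu<\min(\lambda,1/2)$ and conditionally on $N\ge1$,*
$$\Big\|\hat\theta_N-\theta-\frac1N\sum_{i=1}^N\psi(W_i)\Big\|_2\le CN^{-1/2-\mu}.\tag{2}$$
*In particular, $\sqrt T(\hat\theta_N-\theta)\Rightarrow\mathcal N\big(0,\,Q\psi^2/(K\pi_{\min})\big)$.*

The function $\psi$ also describes how the replication probability responds to a change of environment.

**Theorem 3.2.** *In the same setting, let $P'$ be any environment with $Q'\ll Q$, and put $\chi=\|dQ'/dQ-1\|_{L^2(Q)}$. For small $\chi$,*
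$$|\theta(P')-\theta(P)-Q'\psi|\le C\chi^{1+2\mu}.$$
*Moreover, $\hat\theta_N-\theta(P')=O_p(T^{-1/2})$ along any sequence of environments with $\chi=O(T^{-1/2})$.*

Thinning discards most rounds when the floor is small. We can restore them, and estimate the variance, by estimating $\psi$.

Put $T_0=\lfloor\sqrt T\rfloor$ and $n=\lfloor T^{1/9}\rfloor$. Split the first $n^4$ retained records into $n^3$ batches $(w_1,\dots,w_n)$. Let $\hat\psi(z)$ be the average over batches of
$$n\{\hat\theta_n(z,w_2,\dots,w_n)-\hat\theta_n(w_1,w_2,\dots,w_n)\}.$$
Set $\hat\psi=0$ if these records are not all available by round $T_0$. With $R_t$ the indicator that round $t$ is retained, define
$$\tilde\theta=\hat\theta_N+\frac1{KT}\sum_{t>T_0}\Big(\frac1{p_t}-\frac{R_t}{\pi_{\min}}\Big)\hat\psi(Z_t),\qquad \hat v=\frac1T\sum_{t>T_0}\frac{\hat\psi(Z_t)^2}{K^2p_t^2}.$$

**Proposition 3.3.** *Under Assumptions 1 and 2, $N^{-1}\sum_{t>T_0}R_t\hat\psi(Z_t)^2$ is consistent for $Q\psi^2$, and*
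$$\tilde\theta-\theta=\frac1T\sum_{t=1}^T\frac{\psi(Z_t)}{Kp_t}+o_p(T^{-1/2}).\tag{3}$$
*If the attractors are points and $\psi\neq0$, then $\sqrt{T/\hat v}\,(\tilde\theta-\theta)\Rightarrow\mathcal N(0,1)$. This also holds conditionally on the observed run converging to any given attractor of positive probability.*

To first order, the replication probability is thus an inverse-probability-weighted mean, like the targets of [1]. The conditional statement lets the analyst choose $O$ from a fixed finite list according to the limit the run reached. This gives an interval for the probability that a replication agrees with the observed run.

### 3.1 Failure of the Parametric Rate

**Theorem 3.4.** *For every $\alpha>0$ there are a design satisfying Assumption 1, an open set $O$, and environments $P_\epsilon$ with $\|dQ_\epsilon/dQ_0-1\|_{L^2(Q_0)}=|\epsilon|$, such that*
$$\liminf_{T\to\infty}\ \inf_{\check\theta}\ \max_{\epsilon=\pm T^{-1/2}}\mathbb P_\epsilon\big(|\check\theta-\theta(P_\epsilon)|\ge T^{-\alpha}\big)>0,$$
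*where the infimum is over all estimators. This can be arranged with $P_0$ satisfying all of Assumption 2 except for either*

*(a) the hyperbolicity of one equilibrium, or*

*(b) transversality.*

In case (b) every equilibrium is hyperbolic, so hyperbolicity alone does not ensure that replication probabilities are estimable at the parametric rate.

**Remark 2.** We do not claim that Assumption 2 is generic in all dimensions. In particular, it excludes chaotic dynamics on the basin boundary. Discontinuous policies are covered only in Example 2.

## 4 Sufficient Conditions for Fast Decision

The following heuristic identifies the exponent we need. A change of size $\chi$ in the environment moves the state near time $t$ by a fraction $\chi\sqrt t$ of its noise, and this matters only for runs that are still undecided. The derivative of $\theta$ should therefore be controlled by the sum over dyadic $t$ of $\sqrt t\,\mathbb P(\text{undecided at }t)$. We now define "undecided" and show that this sum converges.

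**Undecided states.** The point $Qh$ is interior to $\mathcal C$. Put $\mathcal C_r=r\pi_{\min}Qh+(1-r\pi_{\min})\mathcal C$ and $\mathcal K=\mathcal C_{1/2}$. Each of the compact convex sets $\mathcal C_1,\mathcal C_{3/4},\mathcal K,\mathcal C_{1/4},\mathcal C$ lies in the interior of the next. The floor gives $m(s)\in\mathcal C_1$. Hence $\mathcal K$ is forward invariant, and $f=\Phi_{\log2}$ maps it into its interior. One application of $f$ corresponds to doubling the sample size.

Let $B$ be the compact set of points of $\mathcal K$ lying in no basin. For each attractor fix an open neighborhood $V$ with $\Phi_u(\overline V)\subset V$ for $u>0$. Take it so small that $\overline V$ lies in $\mathcal K$, in the attractor's basin, and either in $O$ or outside $\overline O$.

An *$\epsilon$-chain* is a sequence in $\mathcal K$ with $|y_{i+1}-f(y_i)|\le\epsilon$. We always take $\epsilon$ so small that such a step cannot leave $\mathcal K$ or any $V$.

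**Definition 4.1.** An infinite chain is *free* if it enters none of the sets $V$. The *undecided set* $B(\epsilon)$ consists of the starting points of free $\epsilon$-chains.

This set is compact. We use two elementary facts.

- **(F1)** For each $\delta>0$, free chains with small enough errors stay within $\delta$ of $B$. Indeed, one iterate of $f$ maps the compact set of points at distance at least $\delta$ from $B$ into the union of the sets $V$.
- **(F2)** If $s\in\mathcal K\setminus B(\epsilon)$, every infinite $\epsilon$-chain from $s$ stays in the basin containing $s$ and ends in its set $V$. Indeed, at a first exit the segment from $f(y_i)$ to $y_{i+1}$ would meet $B$. Jumping to that point and following $f$ would give a free chain.

**Approximate runs.** Given the data, a shuffled replay does not have exactly the law of a run, so we allow small errors. Fix $C_0$ such that using $\pi_t$ in place of $\pi$ changes $R^sh$ and $R^s(hh^\top)$ by at most $C_0/t$, for all $s\in\mathcal C_{1/4}$ and all laws $R$ under which $h\in\mathcal C$.

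**Definition 4.2.** An *$\eta$-run* is the sequence of running averages $s_t$ of $\mathcal C$-valued variables $H_t$, adapted to a filtration $(\mathcal F_t)$, that satisfy two conditions up to an error $\eta t^{-1/2}+C_0/t$:

1. $\mathbb E[H_t\mid\mathcal F_{t-1}]$ belongs to $\mathcal C_1$.
2. When $s_{t-1}\in\mathcal C_{1/4}$, the conditional first and second moments of $H_t$ equal those of $h$ under $Q^{s_{t-1}}$.

The actual experiment is a $0$-run.

**Theorem 4.3.** *Under Assumptions 1 and 2, for every $0<\mu<\lambda$ there are $\eta,C>0$ such that every $\eta$-run satisfies*
$$\mathbb P\big(s_{2^k}\in B(\epsilon)\big)\le C\epsilon\,2^{-\mu k}\qquad\text{whenever }2^{-k/2}\le\epsilon\le\eta.$$

With $t=2^k$ and $\epsilon$ of order $t^{-1/2}\log t$, this is the bound $t^{-1/2-\lambda+o(1)}$ stated in the abstract.

### 4.1 The LinUCB example

In Example 2 the basin boundary is a discontinuity of the policy. It repels the state so strongly that no extrapolation is needed.

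**Proposition 4.4.** *In Example 2, replace Step 3 by scoring whether $\hat\beta_0>\hat\beta_1$ at the end of the replay. Then (2) holds for some centered $\psi\in L^2(Q)$ with right-hand side $C/N$. The policy is almost surely eventually constant, and the conclusions of Proposition 3.3 hold.*

## Appendix A. Proofs of Main Theorems

Constants $c,C>0$ may change from line to line. The following lemma is used throughout and is proved in Appendix B.1.

**Lemma A.1.** *Under Assumption 1, the following hold uniformly over $\eta$-runs with $\eta\le1$. Parts (b) and (c) are on the event $\{s_{2^j}\in\mathcal K\}$.*

*(a) $\mathbb P(s_t\notin\mathcal C_{3/4})\le Ce^{-ct}$.*

*(b) Let $e_j=\max_{2^j\le t\le2^{j+1}}|s_t-\Phi_{\log(t/2^j)}(s_{2^j})|$. Then $\mathbb P(e_j>z2^{-j/2}\mid\mathcal F_{2^j})\le Ce^{-cz^2}$. If the conditional means have an additional small error $\chi$, the same bound holds for $e_j-C\chi$.*

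*(c) Let $\zeta_{j+1}=2^{j/2}\{s_{2^{j+1}}-f(s_{2^j})\}$. There is a continuous positive definite matrix function $\Sigma$ on $\mathcal K$ such that the bounded-Lipschitz distance between the conditional law of $\zeta_{j+1}$ and $\mathcal N(0,\Sigma(s_{2^j}))$ tends to zero uniformly as $j\to\infty$ and $\eta\to0$.*

### A.1 Proof of Theorem 3.1

Fix $\mu<\mu'<\min(\lambda,1/2)$ and put
$$\epsilon_j=j2^{-j/2},\qquad M_j=j^32^j,\qquad a_j=j2^{-j(1/2+\mu')}.$$
Let $\mathcal U$ be the union of the basins of the attractors in $O$.

Replay the algorithm on an infinite i.i.d. sequence $W_1,W_2,\dots$ from $Q$. Say that level $j$ is *reached* if $2^j$ acceptances occur within $2K2^j$ presentations. This fails with probability at most $e^{-c2^j}$. Define
$$F_j=1\{\text{level }j\text{ is reached},\ s_{2^j}\in\mathcal U\},\qquad I_j=1\{\text{level }j\text{ is reached},\ s_{2^j}\in B(\epsilon_j)\}.$$

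Let $\mathsf S_M$ denote averaging over the coins and over all orderings of the first $M$ records. It is a contraction in $L^2$, and $\mathsf S_N\mathsf S_M=\mathsf S_N$ for $M\le N$. The next lemma, proved in Appendix B.2, says that undecided replays are rare even conditionally on the data.

**Lemma A.2.** *For large $j$, $\|\mathsf S_{M_j}I_j\|_2\le Ca_j$.*

**Step 1: Bias.** Consider the actual run. By Theorem 4.3 and Lemma A.1, outside an event of probability $Ca_k$ we have $s_{2^k}\in\mathcal K\setminus B(\epsilon_k)$ and $e_j\le\epsilon_j$ for every $j\ge k$. By (F2), the run then ends in the set $V$ of the basin containing $s_{2^k}$. Its errors vanish, so it converges to that attractor. Letting $k\to\infty$ proves almost sure convergence. We also obtain
$$|\mathbb EF_k-\theta|\le Ca_k.\tag{4}$$

**Step 2: Extrapolation.** Let $k=k_N$. Hoeffding's inequality on a net of mesh $N^{-1/2}$ gives
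$$\sup_{s\in\mathcal C_{1/4}}|\widehat Q^sh-m(s)|\le2^{-k/2}$$
except with probability $Ce^{-ck^2}$. On this event, Gronwall's inequality shows that a solution of the estimated equation started in $\mathcal K$ stays within $\epsilon_k$ of the flow over each period $\log 2$. By (F2), the score equals $F_k$ unless $I_k=1$ or an event of probability $Ce^{-ck^2}$ occurs. Since $M_k\le N$, Lemma A.2 gives
$$\|\hat\theta_N-\mathsf S_NF_k\|_2\le Ca_k.\tag{5}$$

**Step 3: Telescoping.** By (F2) and Lemma A.1, $F_j=F_{j-1}$ unless $I_{j-1}=1$ or an event of probability $Ce^{-cj^2}$ occurs. Fix a large $j_0$ and define the symmetric kernels
$$G_{j_0}=\mathsf S_{M_{j_0}}F_{j_0},\qquad G_j=\mathsf S_{M_j}(F_j-F_{j-1})\quad(j>j_0).$$
Then $\|G_j\|_2\le Ca_j$, and $\mathsf S_NF_k=\sum_{j=j_0}^k\mathsf S_NG_j$.

By Lemma C.1, $\mathsf S_NG_j$ is the sum of $\mathbb EG_j$, the sample mean of a centered function $\psi_j$ with $\|\psi_j\|_2\le C\sqrt{M_j}\,a_j$, and a remainder of norm at most $CM_ja_j/N$. Since $\sqrt{M_j}\,a_j=j^{5/2}2^{-\mu'j}$, the series $\psi=\sum_j\psi_j$ converges in $L^2(Q)$. Combining with (4),
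$$\Big\|\mathsf S_NF_k-\theta-\frac1N\sum_i\psi(W_i)\Big\|_2\le Ca_k+\frac C{\sqrt N}\sum_{j>k}\sqrt{M_j}\,a_j+\frac CN\sum_{j\le k}M_ja_j\le CN^{-1/2-\mu}.\tag{6}$$
The last step uses $2^k\asymp N/\log^3N$ and $\mu<\mu'<1/2$. Equations (5) and (6) give (2). The limit law follows because $N/T\to K\pi_{\min}$. ∎

### A.2 Proof of Theorem 3.2

Take $N=\lfloor\chi^{-2}\rfloor$ and $k=k_N$. Under $P'$, the conditional moments of $h(Z_t)$ change by at most $C\chi=o(2^{-k/2})$. Up to time $2^k$ the experiment is therefore an $\eta$-run, and Theorem 4.3 applies.

After that time, Lemma A.1(b) gives $e_j\le C\chi+\epsilon_j/2\le\epsilon_k$ for all $j\ge k$, except with probability $Ce^{-ck^2}$. Each $\overline V$ has positive distance from $\partial O$. As in Step 1 above, $|\theta(P')-\mathbb E'F_k|\le Ca_k$.

Let $L=\prod_{i\le N}(dQ'/dQ)(W_i)$. Then $\mathbb EL^2=(1+\chi^2)^N\le e$ and $\mathbb E'F_k=\mathbb E[L\,\mathsf S_NF_k]$. Multiplying the expansion (6) by $L$ and using Cauchy–Schwarz gives
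$$|\mathbb E'F_k-\theta(P)-Q'\psi|\le CN^{-1/2-\mu}.$$
This proves the first claim.

If $\chi=O(T^{-1/2})$, the likelihood ratio of the retained records has bounded second moment. Then (2) and Cauchy–Schwarz give $\hat\theta_N-\theta(P)=O_p(T^{-1/2})$ under $P'$. Also $|\theta(P')-\theta(P)|\le C\chi$. ∎

### A.3 Proof of Proposition 3.3

Let $\psi^{(n)}(z)=n\{\mathbb E[\hat\theta_n\mid W_1=z]-\mathbb E\hat\theta_n\}$. Projecting (2) onto sums of centered functions of single records gives $\|\psi^{(n)}-\psi\|_2\le Cn^{-\mu}$. The batch average defining $\hat\psi(z)$ has mean $\psi^{(n)}(z)$ and variance at most $1/n$. The batches are available by round $T_0$ with probability tending to one. Hence $\|\hat\psi-\psi\|_{L^2(Q)}\to0$ in probability.

The function $\hat\psi$ is known at time $T_0$. The weights $p_t^{-1}-R_t/\pi_{\min}$ are bounded and have mean zero given the past and $Z_t$. The conditional law of $Z_t$ is at most $KQ$. It follows that replacing $\hat\psi$ by $\psi$ changes $\tilde\theta$ by $o_p(T^{-1/2})$ and the two variance estimators by $o_p(1)$. The first of these estimators is then consistent by the law of large numbers.

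By (2),
$$\hat\theta_N-\theta=\frac1{K\pi_{\min}T}\sum_tR_t\psi(Z_t)+o_p(T^{-1/2}).$$
The first $T_0$ rounds contribute $O_p(\sqrt{T_0}/T)$ to each sum, so (3) follows.

The summands in (3) are martingale differences. They satisfy the conditional Lindeberg condition because $\psi\in L^2(Q)$ and $p_t\ge\pi_{\min}$. If the attractors are points, their conditional variances converge almost surely to $v=Q[\psi^2/(K\pi_{s_\infty})]$, which is positive when $\psi\ne0$. Lemma C.3 completes the proof. ∎

### A.4 Proof of Theorem 3.4

There is no context, and under $P_\epsilon$ every arm has outcome $Y\in\{-1,1\}$ with mean $\epsilon$. For $\epsilon=T^{-1/2}$, the laws of $T$ rounds under $P_\epsilon$ and $P_{-\epsilon}$ have bounded Kullback–Leibler divergence. By Le Cam's two-point method, it suffices to construct designs with
$$\theta(P_\epsilon)-\theta(P_{-\epsilon})\ge c\epsilon^{\beta}$$
for an arbitrarily small $\beta>0$.

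Both designs use a smooth, odd, nondecreasing function $g$ with $|g|\le3/4$. We require $g(u)>u$ on $(0,1/2)$, $g(u)<u$ for $u>1/2$, and $g'(1/2)<1$.

**Case (a).** The arms are $\pm1$, the feature is $h=A+Y$, and at state $u$ the action has mean $g(u)$. Near zero take $g(u)=u+u^q$ with $q$ a large odd integer. Let $O=\{u>0\}$. At $\epsilon=0$ there are two sinks and one nonhyperbolic repeller.

**Case (b).** The arms are pairs $(A',A'')\in\{\pm1\}^2$, and $h=(A',A''+Y)$. At state $(u,v)$ the two coordinates of the action are independent, with means $g(u)$ and $\varphi(u)\tanh(4v)/2$. On $[-1/8,1/8]$ take $g(u)=(1+\kappa)u$, with $0<\kappa<1/6$. The smooth function $\varphi$ takes values in $[0,1]$, vanishes on $[-1/8,1/8]$, and equals one near $\pm1/2$. Let $O=\{v>0\}$.

At $\epsilon=0$ there are four hyperbolic sinks and the hyperbolic saddles $(0,0)$ and $(\pm1/2,0)$. The line $v=0$ joins the saddles nontransversally.

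**Common estimates.** Couple the runs for $-\epsilon,0,\epsilon$ through common uniform variables. Monotonicity orders the coordinate defining $O$. Hence $\theta(P_\epsilon)-\theta(P_{-\epsilon})$ is at least the probability that this coordinate is eventually positive under $+\epsilon$ and eventually negative under $-\epsilon$.

Under $P_0$, suppose $|u_{2^j}|\le2^{-j/2}$. By Lemma A.1(c), $2^{j/2}u_{2^{j+1}}$ is asymptotically normal with mean in $[-2,2]$ and variance in $[1/2,2]$. For large $j$, the same inequality therefore holds at level $j+1$ with conditional probability bounded below by an absolute constant. Also $u_{2^j}=0$ has positive probability for each $j\ge1$. So there is an absolute constant $L_0$ such that, for dyadic $n\ge2$,
$$\mathbb P_0(|u_n|\le n^{-1/2})\ge cn^{-L_0}.\tag{7}$$

Finally, by Doob's inequality, the partial sums of the martingale noise entering the state after time $n$ are uniformly $O_p(n^{-1/2})$. After that time, a coordinate can thus fall by only $O_p(n^{-1/2})$ within an interval where its drift is nonnegative.

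**Conclusion in case (a).** Put $b=\epsilon^{1/q}$ and take a dyadic $n\asymp b^{-3}$. The three runs agree up to time $n$ except with probability $n\epsilon$. For $q>3L_0+3$, (7) shows that all three satisfy $|u_n|\le n^{-1/2}=o(b)$ with probability at least $cb^{3L_0}$.

Under $+\epsilon$ the drift $g(u)-u+\epsilon$ is at least $\epsilon/2$ on $[-b/2,1/2]$. Since $\sum1/t=\infty$, that run is eventually positive with conditional probability tending to one. The run under $-\epsilon$ is symmetric. We obtain $\beta=3L_0/q$.

**Conclusion in case (b).** The process $u$ is common to all three runs and is independent of the variables driving $v$. Take $n=\lceil\epsilon^{-3}\rceil$ and a dyadic $n_1\asymp n^{4\kappa}$.

Until $u$ leaves $[-1/8,1/8]$, the process $u_t/\prod_{n_1<i\le t}(1+\kappa/i)$ is a martingale with total variance at most $1/n_1$. By (7) and Doob's inequality, with probability at least $cn_1^{-L_0}$,
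$$|u_t|\le3n_1^{-1/2}n^\kappa\le1/8\qquad(n_1\le t\le n).$$

Condition on such a path of $u$. The signs $A''$ are fair during this period, so
$$v_n=\pm\epsilon+O(n_1/n)+O_p(n^{-1/2})=\pm\epsilon(1+o_p(1)).$$
Under $+\epsilon$ the drift of $v$ is nonnegative on $[0,\epsilon]$, whatever $u$ is. Thus $v$ stays positive forever with conditional probability tending to one, and symmetrically under $-\epsilon$. We obtain $\beta=12L_0\kappa$. ∎

### A.5 Proof of Theorem 4.3

We first bound the volume of undecided initial states when the noise is held fixed. The proof is in Appendix B.3.

**Lemma A.3.** *Fix $0<\mu<\lambda$ and $0<a<1$. There are $\eta_0,C>0$ with the following property. Let $g_0,\dots,g_{k-1}:\mathcal K\to\mathbb R^D$ have supremum norms and Lipschitz constants at most $\eta_0$, and put $y_{i+1}=f(y_i)+g_i(y_i)$. Then, for $k\ge0$ and $0<\epsilon\le\eta_0$,*
$$\operatorname{Leb}\{y_0\in\mathcal K:y_k\in B(\epsilon)\}\le C(\epsilon2^{-\mu k})^a.$$

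The noise in a run depends on the state and may be discrete. To use the lemma, we smooth the run and dominate its innovations by independent ones.

**Step 1: Domination.** Fix $\kappa>0$, and let $r>0$ be small. Choose a Lipschitz matrix function $\sigma$ on $\mathcal K$ with $\|\sigma^{-1}\Sigma\sigma^{-\top}-I\|\le r$. Let $u_j$ be i.i.d., independent of the run, with a Lipschitz density supported in the unit ball. Put
$$y_j=s_{2^j}+r2^{-j/2}u_j.$$
On $\{s_{2^j}\in\mathcal C_{3/4}\}$ we have $y_j\in\mathcal K$, and we define $\omega_{j+1}$ by
$$y_{j+1}=f(y_j)+2^{-j/2}\sigma(y_j)\omega_{j+1}.\tag{8}$$
Then $\omega_{j+1}=\sigma(y_j)^{-1}(\zeta_{j+1}+ru_{j+1}/\sqrt2+d_j)$, where $|d_j|\le Cr$ and $d_j$ is known at level $j$.

Let $q_j$ be the density of $\omega_{j+1}$ given $\mathcal F_{2^j}$ and $(u_i)_{i\le j}$. Let $q_j^{\mathrm G}$ be the density obtained by replacing $\zeta_{j+1}$ with its Gaussian limit. Three bounds are available.

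- By Lemma A.1(b), $q_j(z)\le C_re^{-c|z|^2}$.
- By Lemma A.1(c) and the Lipschitz density of $u_{j+1}$, $\|q_j-q_j^{\mathrm G}\|_\infty\to0$ uniformly as $j\to\infty$ and $\eta\to0$, with $r$ fixed.
- For large $j$, $q_j^{\mathrm G}\le\bar q_r$, where $\bar q_r$ is the supremum of the Gaussian densities with mean within $Cr$ of zero and covariance within $2r$ of $I$. By dominated convergence, $\int\bar q_r\to1$ as $r\to0$.

Choose $r$ small, then $\tau$ small, and finally $\eta$ small and $j_0$ large. For $j\ge j_0$ we obtain the deterministic bound
$$q_j(z)\le\bar q(z):=\bar q_r(z)+\min(\tau,C_re^{-c|z|^2}),\qquad\int\bar q\le2^\kappa.\tag{9}$$

**Step 2: Restart after the last large error.** Call level $j$ *good* if $j>j_0$, $s_{2^{j-1}}\in\mathcal C_{3/4}$ and $|\omega_j|\le2^{j/4}$. After increasing $j_0$, the perturbations in (8) at good levels meet the requirements of Lemma A.3.

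By Lemma A.1, the event that level $i\ge j_0$ is not good is contained in an event $E_i\in\mathcal F_{2^i}$ with $\mathbb P(E_i)\le C\exp(-c2^{i/2})$. Given $\mathcal F_{2^i}$, the density of $y_i$ is at most $C2^{iD/2}$.

Restrict to the event that $E_i$ occurs and levels $i+1,\dots,k$ are good. By successive conditioning and (9), the restricted law of $(y_i,\omega_{i+1},\dots,\omega_k)$ has density at most
$$C\,\mathbb P(E_i)\,2^{iD/2}\prod_{j=i+1}^k\bar q(\omega_j).$$
Integrate first over $y_i$, using Lemma A.3 with some $\mu'\in(\mu,\lambda)$. Summing over the last level $i\le k$ that is not good gives, for $k\ge j_0$,
$$\mathbb P(y_k\in B(2\epsilon))\le C\sum_{i=j_0}^ke^{-c2^{i/2}}2^{iD/2}2^{\kappa(k-i)}\big(\epsilon2^{-\mu'(k-i)}\big)^a\le C2^{\kappa k}(\epsilon2^{-\mu'k})^a.$$

**Step 3: Remove the smoothing.** Suppose $s_{2^k}\in B(\epsilon)\cap\mathcal C_{3/4}$ and $\epsilon\ge2^{-k/2}$. Replacing the first point of a free chain by $y_k$ shows that $y_k\in B(2\epsilon)$, provided $r\operatorname{Lip}(f)\le1$. The event $s_{2^k}\notin\mathcal C_{3/4}$ is negligible by Lemma A.1(a).

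Finally, $\epsilon^a\le\epsilon2^{(1-a)k/2}$. Choosing $a$ and $\kappa$ so that $a\mu'-\kappa-(1-a)/2\ge\mu$ proves the theorem, after enlarging $C$ to cover $k<j_0$. ∎

### A.6 Proof of Proposition 4.4

Put $b_t=G_{0,t}^{-1/2}-G_{1,t}^{-1/2}$ and $g_t=\hat\beta_{0,t}-\hat\beta_{1,t}-b_t$. Let $n_{x,a}$ be the cell counts and $\mu_a$ the mean rewards. Call time $t$ *typical* if all $n_{x,a}\ge0.004t$, and the context frequencies and cell means are within a small fixed tolerance of their true values. This fails with probability at most $Ce^{-ct}$.

At a large typical time, $\hat\beta_a$ is as close as we wish to
$$\mu_a\frac{n_{1,a}-4n_{-4,a}}{n_{1,a}+16n_{-4,a}}.$$
For arm 1 this lies in $[-1/48,1/12]$. Suppose also that $|g_t|\le0.001$. Then both slopes lie in $[-0.023,0.085]$, which forces $n_{-4,0}\le n_{1,0}/3$. Thus $G_0\le3.3t$, while $G_0+G_1$ is close to $8.5t$. Hence $G_0<G_1$ and $b_t>0$.

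The conditional mean increment of $g_t$ is $d_0/G_0-d_1/G_1+O(t^{-3/2})$, where
$$d_a=\tfrac12\big\{\pi(a\mid1)(\mu_a-\hat\beta_a)-\pi(a\mid-4)(4\mu_a+16\hat\beta_a)\big\}.$$
Ties have probability zero, so there are two cases.

- If $g_t>0$, arm 0 is favored at $x=1$ and arm 1 at $x=-4$. Then $d_0\ge0.18$ and $d_1\le0.02$.
- If $g_t<0$, arm 0 is favored at $x=-4$. Then $d_0\le-0.5$ and $d_1\ge-0.01$.

In both cases $\operatorname{sgn}(g_t)\,\mathbb E[g_{t+1}-g_t\mid\mathcal F_t]\ge c/t$.

At typical times $t(g_{t+1}-g_t)$ is conditionally sub-Gaussian, with bounded mean and scale. Let $U_t=e^{-\kappa t|g_t|}$ for a small $\kappa>0$. At a typical time, the conditional mean of $U_{t+1}$ is at most $(1-c)U_t$ if $|g_t|\le0.001$, and at most $Ce^{-ct}$ otherwise. Therefore
$$\mathbb EU_{t+1}\le(1-c)\,\mathbb EU_t+Ce^{-ct}.$$
So $\mathbb EU_t$ decays exponentially, and $\mathbb P(|g_t|\le c')\le Ce^{-ct}$ for some $c'>0$.

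It follows that the sign of $\hat\beta_0-\hat\beta_1$, and the policy, change after time $n$ with probability at most $Ce^{-cn}$. Let $F_j$ indicate that level $j$ is reached with $\hat\beta_0>\hat\beta_1$. Then (4), (5) and the kernel bounds in Appendix A.1 hold with $a_j=e^{-c2^j}$, and (6) has remainder $C/N$. The proof of Proposition 3.3 uses only (2), the floor, and convergence of the policy, so it applies as well. ∎

## Appendix B. Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma A.1

Put $\xi_t=H_t-\mathbb E[H_t\mid\mathcal F_{t-1}]$. The average of the conditional means up to time $t$ is within $O(t^{-1/2})$ of the convex set $\mathcal C_1$. Azuma's inequality gives (a).

While the state is in $\mathcal C_{1/4}$,
$$s_t-s_{t-1}=t^{-1}\{m(s_{t-1})-s_{t-1}+\xi_t+r_t\},\qquad|r_t|\le\eta t^{-1/2}+C_0/t.$$
The flow satisfies the same recursion without $\xi_t$ and $r_t$, up to $O(t^{-2})$ per step. By Gronwall's inequality, the deviation up to and including the exit time from $\mathcal C_{1/4}$ is at most
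$$C\Big(2^{-j/2}+\max_t\Big|\sum_{2^j<\tau\le t}\xi_\tau/\tau\Big|\Big).$$
An additional mean error $\chi$ adds $C\chi$. The maximal Azuma inequality now gives (b) for deviations below a small constant. An exit requires a deviation of order one, and $e_j\le\operatorname{diam}\mathcal C$, so decreasing $c$ covers larger deviations.

For (c), linearize the recursion around the flow started at $s=s_{2^j}$. By (b) and uniform continuity of $Dm$,
$$\zeta_{j+1}=2^{j/2}\sum_{2^j<t\le2^{j+1}}J_{\log(t/2^j)}\,\xi_t/t+O(\eta)+o_p(1),\qquad J_u=D\Phi_{\log2-u}(\Phi_us).$$
The summands are $O(2^{-j/2})$. Their total conditional covariance approaches
$$\Sigma(s)=\int_0^{\log2}e^{-u}J_u\,\Omega(\Phi_us)\,J_u^\top\,du,$$
where $\Omega(s)$ is the covariance of $h$ under $Q^s$. Since $Q^s\ge K\pi_{\min}Q$, we have $\Omega(s)\succeq K\pi_{\min}\operatorname{Cov}_Q(h)$. This is positive definite because we work in the affine hull of $\mathcal C$.

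The martingale central limit theorem applies along every sequence of runs and histories with $j\to\infty$, $\eta\to0$ and convergent starting points. Compactness of $\mathcal K$ gives uniformity. ∎

### B.2 Proof of Lemma A.2

Write $M=M_j$. The *pool* consists of those of the first $M$ records that have not yet been presented. Call it *typical* if it has at least $M/2$ records and its empirical law $R$ satisfies $|(R-Q)g|\le jM^{-1/2}$ for all
$$g\in\{h,\ \pi_s,\ \pi_sh,\ \pi_shh^\top:s\in\mathcal C_{1/4}\}.$$
After a fixed number $i\le2K2^j$ of presentations, the pool is $W_{i+1},\dots,W_M$, which is unconditionally i.i.d. Hoeffding's inequality and a net of mesh $M^{-1/2}$ show that all these pools are typical outside an event $E$ of probability $Ce^{-cj^2}$.

Now condition on the $M$ records, leaving their order random. Each presentation is accepted with probability at least $\pi_{\min}$. Sampling from a typical pool with and without replacement can therefore be coupled until the next acceptance, except with probability $O(1/M)$. With replacement, the accepted record has law proportional to $\pi_tR$.

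For any state, the mean of $h$ under that law lies in $\pi_{\min}Rh+(1-\pi_{\min})\mathcal C$. Together with typicality, this gives both conditions of Definition 4.2 with error
$$CjM^{-1/2}+C_0/t=Cj^{-1/2}2^{-j/2}+C_0/t.$$
For large $j$ and $t\le2^j$, this is at most $\eta t^{-1/2}+C_0/t$.

Switch to fresh observations from $P$ at the first round with an atypical pool, when the pool is exhausted, or after $2^j$ acceptances. Conditionally on the records, the modified process is an $\eta$-run. On $E^c$ it agrees with the replay whenever level $j$ is reached. Theorem 4.3 gives
$$\mathsf S_MI_j\le C\epsilon_j2^{-\mu'j}+\mathsf S_M1_E.$$
Since $\|\mathsf S_M1_E\|_2\le\mathbb P(E)^{1/2}$, the lemma follows. ∎

### B.3 Proof of Lemma A.3

If $B$ is empty, so is $B(\epsilon)$ for small $\epsilon$. Assume otherwise.

**Step 1: A uniform right inverse.** For an $\eta_1$-chain $b_0,\dots,b_n$ in $B$, put $J_i=2^{-\mu}Df(b_i)$ and
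$$(\mathcal Lv)_i=v_{i+1}-J_iv_i\qquad(0\le i<n).$$
The adjoint is $(\mathcal L^*\xi)_i=\xi_{i-1}-J_i^\top\xi_i$ for $0\le i\le n$, with $\xi_{-1}=\xi_n=0$. We claim that, for small $\eta_1$,
$$\|\xi\|_\infty\le C\|\mathcal L^*\xi\|_\infty\tag{10}$$
uniformly in the chain and its length.

Suppose not. There are then chains with errors tending to zero, and sequences with $\|\xi\|_\infty=1$ and $\|\mathcal L^*\xi\|_\infty\to0$. The matrices $J_i^{\pm1}$ are bounded, so an index maximizing $|\xi_i|$ moves away from both ends. Recenter there and pass to a limit. We obtain a complete orbit $(b_i)_{i\in\mathbb Z}$ in $B$ and a nonzero bounded solution of $\xi_{i-1}=J_i^\top\xi_i$.

For any $v\in\mathbb R^D$, the product $\langle\xi_{i-1},2^{-\mu i}Df^i(b_0)v\rangle$ does not depend on $i$. By Assumption 2, $b_0$ lies in a stable manifold and an unstable manifold of saddles. By Lemma C.2(a), their tangent spaces are spanned by vectors for which $2^{-\mu i}Df^i(b_0)v\to0$ as $i\to+\infty$ or as $i\to-\infty$. Hence $\xi_{-1}$ annihilates both tangent spaces. Transversality forces $\xi=0$, a contradiction. This proves (10).

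Apply (10) to the sequence $e^{-2\nu|i-j|}\xi_i$. Commuting the weight with $\mathcal L^*$ produces an error of at most $e^{2\nu}-1$ times the norm of that sequence. For small $\nu>0$ the error can be absorbed, giving
$$|\xi_j|\le C\sum_ie^{-2\nu|i-j|}\,|(\mathcal L^*\xi)_i|.$$
For each basis vector $e$, extend the functional $\mathcal L^*\xi\mapsto\langle e,\xi_j\rangle$ by Hahn–Banach in this weighted $\ell^1$ norm. This gives $v$ with $\mathcal Lv=e1_{\{j\}}$ and $|v_i|\le Ce^{-2\nu|i-j|}$.

Thus $\mathcal L$ has a linear right inverse $\mathcal G$ with blocks $\|\mathcal G_{ij}\|\le C_1e^{-2\nu|i-j|}$. Its operator norm is at most a constant $C_2$ for both $\|\cdot\|_\infty$ and
$$\|v\|_*=\max_ie^{-\nu i}|v_i|.$$

**Step 2: One direction of the kernel is negligible.** By Lemma C.2(b), $2^{-\mu i}\|Df^i(b)\|$ is unbounded for every $b\in B$. By compactness, after decreasing $\eta_1$, there is $n_0$ with the following property. Along every $\eta_1$-chain in $B$ and for every $n\ge1$, some $n'\in(n,n+n_0]$ satisfies $\|J_{n'-1}\cdots J_n\|\ge2C_1$.

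Consider $\mathcal L$ on the indices $0,\dots,n'$. Choose a sequence $z$ that vanishes before $n$, solves $z_{i+1}=J_iz_i$ from $n$ onward, and has $|z_n|=1$ and $|z_{n'}|\ge2C_1$. Then $w=z-\mathcal G\mathcal Lz$ lies in $\ker\mathcal L$, with
$$\|w\|_\infty\ge C_1,\qquad\|w\|_*\le Ce^{-\nu n}.$$

Put $\rho=\epsilon2^{-\mu k}$ and take $n=\lceil\nu^{-1}\log(1/\rho)\rceil$. The kernel has dimension $D$. Split it as the span of $w$ plus a complement, using a projection of $\|\cdot\|_\infty$-norm one, and take a $\rho$-net in the complement. This shows that
$$\text{any fixed }\|\cdot\|_\infty\text{-ball of }\ker\mathcal L\text{ is covered by }C\rho^{1-D}\text{ sets of }\|\cdot\|_*\text{-diameter }C\rho.\tag{11}$$

**Step 3: There are few itineraries.** Choose $\delta>0$ so small that $Df$ varies by at most $1/(4C_2)$ over distance $\delta$. Require also that any sequence in $B$ within $\delta$ of a $\delta$-chain is an $\eta_1$-chain.

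Every orbit in $B$ converges to a saddle. By Poincaré recurrence, every invariant measure of $f|_B$ is supported on the saddles, where $f$ is the identity or is conjugate to a rotation. By the variational principle, $f|_B$ has zero topological entropy. Put $\kappa=(1-a)\nu$. For some $l$, there are then at most $e^{\kappa l}$ orbit segments of length $l$ in $B$ that approximate every such segment within $\delta/2$.

By (F1), if $\eta_0\le\delta$ is small, each block of $l$ terms of a free $\eta_0$-chain is within $\delta/2$ of an orbit segment in $B$. Concatenating the chosen segments, we find at most
$$Ce^{\kappa n}\le C\rho^{a-1}$$
reference $\eta_1$-chains $b$ in $B$, such that every free $\eta_0$-chain is within $\delta$ of one of them on the indices $0,\dots,n+n_0$.

**Step 4: Volume for one itinerary.** For each $y_0$ in the set to be measured, continue $y_0,\dots,y_k$ by a free $\epsilon$-chain. The result is a free $\eta_0$-chain, because chains cannot leave the sets $V$.

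Let $y,y'$ be two such chains with the same reference $b$, and put $v_i=2^{-\mu i}(y_i-y_i')$ for $i\le n'$. Before index $k$ they use the same maps $f+g_i$, and afterward their errors are at most $\epsilon$. If $\eta_0\le1/(4C_2)$, it follows that
$$|(\mathcal Lv)_i|\le\frac{|v_i|}{2C_2}+2\rho.$$
Let $\Pi=I-\mathcal G\mathcal L$, a projection onto $\ker\mathcal L$. From $v=\Pi v+\mathcal G\mathcal Lv$ we get
$$|y_0-y_0'|\le\|v\|_*\le2\|\Pi v\|_*+4C_2\rho.$$

The vectors $\Pi\big((2^{-\mu i}y_i)_i\big)$ lie in a fixed $\|\cdot\|_\infty$-ball. By (11), the initial points with reference $b$ are covered by $C\rho^{1-D}$ sets of diameter $C\rho$. Their volume is at most $C\rho$. Summing over the references gives $C\rho^a$. ∎

## Appendix C. Additional Technical Lemmas

The following results are standard.

**Lemma C.1 (Hoeffding decomposition [19]).** *Let $G$ be a square-integrable symmetric function of $M\le N$ i.i.d. records, and put $\psi_G(w)=M\{\mathbb E[G\mid W_1=w]-\mathbb EG\}$. Then $\|\psi_G\|_2\le\sqrt M\|G\|_2$, and*
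$$\Big\|\mathsf S_NG-\mathbb EG-\frac1N\sum_i\psi_G(W_i)\Big\|_2\le\frac MN\|G\|_2.$$

Indeed, $\mathsf S_N$ multiplies the variance of the orthogonal component of degree $l$ by $\binom Ml/\binom Nl\le(M/N)^l$.

**Lemma C.2 (Hyperbolic orbits [21]).** *Let $\Gamma$ be a saddle of a $C^1$ flow whose positive exponents are at least $\lambda$. Let $f=\Phi_{\log2}$ and $0<\mu<\lambda$.*

*(a) Vectors tangent to the stable manifold of $\Gamma$, including the flow direction, have bounded forward images. The tangent spaces of its unstable manifold are spanned by the flow direction and by vectors with $|Df^{-i}v|=o(2^{-\mu i})$.*

*(b) If the orbit of $b$ converges to $\Gamma$, then $2^{-\mu i}\|Df^i(b)\|\to\infty$.*

**Lemma C.3 (Martingale central limit theorem [22, Theorem 2.23 and Corollary 3.1]).** *Let $\xi_t$ be square-integrable martingale differences such that $\xi_t/\sqrt T$ satisfies the conditional Lindeberg condition. Suppose $T^{-1}\sum_{t\le T}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\to v$ in probability, where $v$ is a finite, almost surely positive random variable. Then $T^{-1}\sum_{t\le T}\xi_t^2\to v$ in probability, and $(Tv)^{-1/2}\sum_{t\le T}\xi_t\Rightarrow\mathcal N(0,1)$ conditionally on any fixed event of positive probability.*
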